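\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\CR}{\textsf{Contention Resolution}}
\newcommand{\LC}{\textsf{LocalClock}}
\newcommand{\GC}{\textsf{GlobalClock}}
\newcommand{\Stall}{\mathrm{Stall}}
\newcommand{\rnd}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}[section]

\title{Contention Resolution with Latency $(1+\eps)n$,\\
Using a Global Clock and Interference Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \CR{} an unknown number $n$ of identical parties, woken at times chosen by an adversary, must each deliver one packet over a shared channel. A protocol is \emph{acknowledgment-based} if a party hears nothing until its own packet is through. Cai, Chen, Du, Kopelowitz, Pettie, and Plosk recently achieved latency $n(\log\log n)^{1+o(1)}$ with a global clock. They asked what must be added to the acknowledgment-based model to obtain linear latency or constant throughput.

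We give an answer in which the parties still never listen to the channel. We assume that the \emph{receiver} performs ideal successive interference cancellation: once it has decoded a packet, it subtracts that packet from the collisions it has stored. In this model we prove the following.

\begin{description}
\item[Linear Latency and Near-Full Throughput.] For every $\eps>0$ there is an acknowledgment-based protocol that uses a global clock and has latency $(1+\eps)n+O_\eps(1)$, in expectation and with high probability, against an adaptive adversary. Each party transmits polylogarithmically many times in expectation. On an unending adversarial stream of any fixed rate below $1-\eps$ and unknown burstiness $b$, the expected backlog is $O(b+1)$.

\item[Local Clocks Do Not Suffice.] Without a global clock, no acknowledgment-based protocol has latency $o(n\log n/(\log\log n)^2)$, even with cancellation and even with success probability $1/2$.

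\item[Memoryless Protocols Do Not Suffice.] In our protocol each party remembers one random number. No memoryless protocol has latency $o(n\log\log n/\log\log\log n)$, even with both cancellation and a global clock.
\end{description}
\end{abstract}

\section{Introduction}\label{sect:intro}

In the \CR{} problem, parties wake up over time, each holding a packet for a common receiver. In every time slot a party either idles or \emph{grabs} the channel. The \emph{latency} of a party is the time from its wake-up until its packet is received. The best achievable latency depends heavily on the model, and ours is fixed by the following choices.

\begin{description}
\item[Parties and Wake-Ups.] The parties are identical and randomized, and know nothing about their number. An adversary picks the wake-up times. It wakes at most $n$ parties in the \emph{finite} setting and may go on forever in the \emph{unbounded} setting.

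\item[Feedback.] All protocols are \emph{acknowledgment-based}. A party is told of its own success and of nothing else.

\item[Clocks.] In the \LC{} model a party knows how long it has been awake. In the \GC{} model it also knows the index of the current slot.

\item[Memory.] A protocol is \emph{memoryless} if a party's decisions in different slots are independent, with probabilities determined by its clocks.

\item[The Receiver.] On the \emph{plain} channel a slot with two or more grabbers is lost. A receiver with \emph{cancellation} keeps such a slot. When all but one of its packets have been decoded elsewhere, the receiver subtracts them and decodes the last one. As is customary in coded random access~\cite{CGH07,Liva11,PLC15}, cancellation is ideal: subtraction is exact, storage is unlimited, and a decoded packet reveals which slots its sender used. A slot still yields at most one packet.
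\end{description}

\paragraph{The Plain Channel.}
Acknowledgment-based protocols achieve linear latency if the parties wake up together~\cite{BFHKL05} or know $n$ up to a constant factor~\cite{DS17}. With a global clock they achieve constant throughput under Poisson arrivals~\cite{GMPS00}, whereas every backoff protocol is unstable~\cite{GL26}. For adversarial wake-ups and unknown $n$, De Marco, Kowalski, and Stachowiak~\cite{DS17,DKS22} ruled out high-probability latency $o(n\log n/(\log\log n)^2)$ in \LC.

Cai, Chen, Du, Kopelowitz, Pettie, and Plosk~\cite{CCD+26} determined the optimal latency of memoryless \LC{} protocols. It is $\Theta(n\log n/\log\log n)$ in expectation and $\Theta(n\log^2 n/\log\log n)$ with high probability. They also gave a memoryless \GC{} protocol with latency $n(\log\log n)^{1+o(1)}$. Their guiding question was the following, and they conjectured that a global clock is already enough.

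\begin{question}[{cf.~\cite[Question 1.1]{CCD+26}}]\label{q:main}
How little must be added to the acknowledgment-based model before linear latency, or constant throughput, becomes possible under adversarial wake-ups?
\end{question}

\paragraph{Receivers with Cancellation.}
Cancellation is known to push throughput toward $1$ when transmissions are organized in frames sized for the load. This can be done with soliton degree distributions~\cite{NP12} or with spatial coupling~\cite{LPLC12}. Throughput $1$ is also possible for a fixed set of users with preassigned schedules~\cite{ZCLW16}. Frameless ALOHA~\cite{SPV12} drops the frames but tunes its probabilities to $n$. The rateless sketch of Yang, Gilad, and Alizadeh~\cite{YGA24} can be read as a linear-latency protocol for unknown $n$, provided all parties wake up together.

Other protocols rely on listening. The tree algorithm of Yu and Giannakis~\cite{YG07} uses feedback after every slot. Bender, Gilbert, Kuhn, Kuszmaul, and M\'edard~\cite{BGKKM22} approach throughput $1$ under adversarial arrivals with a different decoder, and their parties hear silent slots and decoding events.

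We know of no earlier use of cancellation that handles unknown $n$, adversarial wake-ups, and the absence of listening all at once. The best latency we know of in that setting is the $n(\log\log n)^{1+o(1)}$ inherited from~\cite{CCD+26}.

\subsection{New Results}

\paragraph{Upper Bounds.}
A global clock and a cancelling receiver together meet both goals of Question~\ref{q:main}, with nearly optimal constants.

\begin{theorem}[Finite Setting]\label{thm:finite}
For every $\eps\in(0,1)$ there are an acknowledgment-based \GC{} protocol and a constant $L_\eps$ such that the following hold with cancellation, against any adaptive adversary that wakes at most $n$ parties.
\begin{enumerate}
\item For every integer $L\ge\max\{L_\eps,\,n/(1-\eps)\}$, all parties have latency at most $L$ with probability at least $1-e^{-\ln^2L}$.
\item The maximum latency has expectation at most $n/(1-\eps)+O_\eps(1)$.
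\item Each party makes $O_\eps(\log^9(n+1))$ grabs in expectation.
\end{enumerate}
\end{theorem}

A batch of $n$ parties needs $n$ slots, so the leading constant cannot go below $1$. The acknowledgment serves only to switch a party off, and the latency bounds hold with no feedback at all.

\begin{theorem}[Unbounded Setting]\label{thm:unbounded}
With cancellation, the same protocol has the following properties against any adaptive adversary.
\begin{enumerate}
\item For every $T$, the expected number of times $t\le T$ at which some party is active is $O_\eps(1)$ times the expected number of parties woken by time $T$.
\item Suppose at most $\rho k+b$ parties wake up in any $k$ consecutive time steps, where $\rho<1-\eps$. Fix a time $t$ and an integer $L\ge\max\{L_\eps,\,(b+1)/(1-\eps-\rho)\}$. With probability at least $1-e^{-\ln^2L}$, all parties woken by time $t$ succeed by time $t+L$. The expected number of active parties at any time is $O_{\eps,\rho}(b+1)$.
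\end{enumerate}
\end{theorem}

The protocol knows neither $\rho$ nor $b$.

\paragraph{Lower Bounds.}
Cancellation by itself does not make the problem easy. Our protocol also uses the global clock and one remembered random number, and linear latency is impossible if either is taken away. Let $L_{\mathcal D}(n,1/2)$ be the least latency that protocol $\mathcal D$ guarantees to each party with probability at least $1/2$, against \emph{oblivious} adversaries that wake at most $n$ parties. Lower bounds on it apply to high-probability latency and, up to a factor $2$, to expected latency.

\begin{theorem}\label{thm:local}
Even with cancellation, no acknowledgment-based \LC{} protocol $\mathcal D$, memoryless or not, has $L_{\mathcal D}(n,1/2)=o(n\log n/(\log\log n)^2)$.
\end{theorem}

\begin{theorem}\label{thm:memoryless}
Even with cancellation, no memoryless acknowledgment-based \GC{} protocol $\mathcal D$ has $L_{\mathcal D}(n,1/2)=o(n\log\log n/\log\log\log n)$.
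\end{theorem}

These bounds are within factors $O(\log\log n)$ and $(\log\log n)^{o(1)}$, respectively, of the expected latencies that~\cite{CCD+26} achieves \emph{without} cancellation. So cancellation gains little unless the clock and memory are both present. Theorems~\ref{thm:finite} and~\ref{thm:memoryless} also exhibit a model in which memoryless protocols are asymptotically weaker than general ones.

Both lower bounds hold on the plain channel as well. The upper bounds need cancellation, and we do not decide the plain-channel conjecture of~\cite{CCD+26} for protocols with memory.

\subsection{Organization}

Section~\ref{sect:overview} sketches the ideas and Section~\ref{sect:model} defines the model. Section~\ref{sect:global} presents the protocol and proves Theorems~\ref{thm:finite} and~\ref{thm:unbounded}. Sections~\ref{sect:local} and~\ref{sect:memoryless} prove Theorems~\ref{thm:local} and~\ref{thm:memoryless}. Section~\ref{sect:conclusion} lists open problems.

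\section{Technical Overview}\label{sect:overview}

This section is informal, and the proofs do not depend on it.

\paragraph{The Protocol.}
The protocol of~\cite{CCD+26} uses the clock to cycle through guesses for the contention, and loses the slots in which the guess is wrong. With cancellation, a slot whose contention is too high is not yet lost, since its contention falls as packets are subtracted. We arrange for almost every slot to pass through constant contention at a moment when it is useful.

Each party draws a random \emph{priority} $\omega\in[\eps/2,1]$. The clock gives each slot $t$ a \emph{threshold} $a(t)\in[0,1)$. The party grabs with probability about $g(\omega-a(t))$, where $g$ vanishes on negative numbers and rises smoothly on positive ones. Slots with high thresholds are nearly empty and deliver the parties of highest priority. Subtracting those parties opens slightly lower slots, and a wave of decoding runs down the priority axis.

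This is an instance of spatial coupling~\cite{KRU11}. As in Walzer's hypergraphs~\cite{Walzer21}, the coupling axis is a random coordinate. In~\cite{LPLC12} the axis is time, which in our problem belongs to the adversary.

\paragraph{Why the Wave Does Not Stop.}
Suppose at most $m$ parties wake up in a window of $L$ slots, and the wave stops with a set $U$ undecoded. Let $\sigma_t$ be the contention that $U$ creates in slot $t$. A party of priority $\omega$ expects $s(\omega)=\sum_t g(\omega-a(t))e^{-\sigma_t}$ slots to itself, so it should belong to $U$ with probability about $e^{-s(\omega)}$. Consider the total \emph{pressure}
\[
P=\sum_{u\in U}\sum_{t>t_u}g'(\omega_u-a(t))\,e^{-\sigma_t}.
\]
If we sum by parties, each contributes $\int s'e^{-s}\,d\omega\le1$ on average, up to the density of $\omega$. So $P\lesssim m$. Now sum by slots. If the oldest party is stuck, then at every time in the window the contention rises from $0$ to a large value as the threshold drops. Each unit of time contributes $\int|\sigma'|e^{-\sigma}\,da\approx1$, so $P\gtrsim L$. The wave can therefore stop only if $m\gtrsim L$.

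This double count is a relative of the shift arguments for threshold saturation~\cite{DJM13,YJNP14}. Its value here is that both integrals are independent of $n$ and of the wake-up times.

\paragraph{Making It Rigorous.}
The set $U$ depends on all coin flips, and so do the adversary's choices. We prove a \emph{thinning lemma}, valid at every finite size. It says that on the event that $U$ obeys a fixed upper bound on its contention, any given parties lie in $U$ with probability at most $\prod e^{-s}$. We then describe the contention and the wake-up times with $O(\log^3L)$ bits and take a union bound.

\paragraph{Lower Bounds.}
With cancellation it is no longer enough to make a party collide, because the parties it collides with must stay undecoded too. In \LC{} we show that a fast protocol grabs at many well-separated local times. Under random wake-ups this makes small sets of slots expand, so decoding cannot spread. For memoryless \GC{} protocols we zoom in on random ranges of time scales until few slots have moderate contention, and then jam those few slots by solving a convex program.

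\section{Models, Metrics, and Stopping Sets}\label{sect:model}

\paragraph{Protocols.}
A party $u$ woken at time $t_u\ge0$ draws a \emph{schedule} $X_u\subseteq\{1,2,\ldots\}$ with fresh randomness. It grabs slot $t_u+k$ for each $k\in X_u$ until it succeeds. The distribution of $X_u$ may depend on $t_u$ in \GC{} but not in \LC. The protocol is memoryless if the events $k\in X_u$ are independent.

\paragraph{Cancellation.}
At the end of each slot $T$ the receiver applies the following rule as long as it can. If some slot $t\le T$ has exactly one grabber that has not yet succeeded, then that party \emph{succeeds at time $T$ through slot $t$}. The rule ignores successful parties, so in the analysis we let every party follow its schedule forever. The \emph{active set} $A[T]$ consists of the parties with $t_u\le T$ that have not succeeded by time $T$.

\paragraph{Adversaries.}
An oblivious adversary fixes the wake-up times in advance. An adaptive adversary wakes parties one by one, finitely many per time step. It sees all random choices of the parties it has already woken, including their future grabs.

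\begin{definition}
A set $U$ of parties woken by time $T$ is a \emph{stopping set at time $T$} if no slot $t\le T$ is grabbed by exactly one member of $U$.
\end{definition}

The following facts are standard for peeling decoders.

\begin{lemma}\label{lem:basic}
Fix the wake-up times and schedules.
\begin{enumerate}
\item $A[T]$ is a stopping set at time $T$, and it contains every other one.
\item Different parties succeed through different slots.
\item Deleting some parties does not delay the others, and no party succeeds later than it would on the plain channel.
\end{enumerate}
\end{lemma}

\begin{proof}
$A[T]$ is a stopping set because the rule no longer applies. Suppose some member of a stopping set succeeds by time $T$, with or without cancellation. The first to do so is the only member in its slot, which is impossible. This proves Part~1 and the claim about the plain channel. A stopping set of a subsystem is a stopping set of the whole system, which gives the rest of Part~3. After a success through $t$, all grabbers of $t$ have succeeded, which gives Part~2.
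\end{proof}

\section{Linear Latency with a Global Clock}\label{sect:global}

\subsection{The Algorithm}

If $t=\sum_i b_i2^i$ in binary, let $a(t)=\sum_i b_i2^{-i-1}$. This is the van der Corput sequence. When $G$ is a power of two, $\lfloor Ga(t)\rfloor$ is the bit reversal of $t\bmod G$. Hence any $G$ consecutive slots place exactly one threshold in each interval $[(j-1)/G,j/G)$. Define
\[
g(x)=\begin{cases}e^{-1/x}&x>0,\\0&x\le0.\end{cases}
\]

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{The protocol for party $u$, with parameter $\eps$.}\label{alg:main}
On waking up, draw a priority $\omega_u$ uniformly from $[\eps/2,1]$.\;
\For{$t=t_u+1,t_u+2,\ldots$ until $u$ succeeds}{
$\displaystyle\lambda_{u,t}\gets\min\left\{g(\omega_u-a(t)),\ \frac{\ln^8(t-t_u+1)}{t-t_u}\right\}$.\;
Grab slot $t$ with probability $1-e^{-\lambda_{u,t}}$.\;}
\end{algorithm}

The second term of the minimum is there only to limit the number of grabs. We realize the coin flips by independent exponential variables $\xi_{u,t}$ of mean $1$, so that $u$ grabs $t>t_u$ iff $\xi_{u,t}<\lambda_{u,t}$.

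Both upper bounds follow from one statement: the oldest active party is unlikely to reach age $L$ unless almost $L$ parties have arrived since it woke up.

\begin{definition}
$\Stall(t_0,L)$ is the event that the earliest wake-up time in $A[t_0+L]$ is $t_0$ and at most $(1-\eps)L$ parties wake up during $[t_0,t_0+L]$.
\end{definition}

\begin{theorem}\label{thm:stall}
Run Algorithm~\ref{alg:main} with cancellation against an adaptive adversary. Let $\mathcal H$ be any history that ends with the adversary's decision to wake a first party at time $t_0$, before that party's randomness is drawn. If $L$ is large enough in terms of $\eps$, then
\[
\Pr[\Stall(t_0,L)\mid\mathcal H]\le e^{-\ln^3L}.
\]
\end{theorem}

\subsection{A Thinning Lemma}\label{sect:thinning}

Consider finite sets of parties and slots, fixed rates $0\le\lambda^-_{u,t}\le\lambda^+_{u,t}$, and independent exponential variables $\xi_{u,t}$ of mean $1$. Say that $u$ \emph{claims} $t$ if $\xi_{u,t}<\lambda^-_{u,t}$, and \emph{touches} $t$ if $\xi_{u,t}<\lambda^+_{u,t}$. A set of parties is \emph{blocked} if every slot claimed by a member is touched by another member. A union of blocked sets is blocked, so there is a largest one, $U^*$.

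Write $\lambda^\pm_{J,t}=\sum_{u\in J}\lambda^\pm_{u,t}$. A set $J$ \emph{fits} a function $f$ from slots to $[0,\infty]$ if $\lambda^+_{J,t}\le f(t)$ for all $t$.

\begin{lemma}\label{lem:thinning}
Fix $f$, and let $r_u=\sum_t\lambda^-_{u,t}e^{-f(t)}$. For every set $J$ of parties,
\[
\Pr[J\subseteq U^*\text{ and }U^*\text{ fits }f]\le\prod_{u\in J}e^{-r_u}.
\]
\end{lemma}

\begin{proof}
We may assume that $J$ fits $f$, as otherwise the probability is $0$. Let $N$ be the set of slots touched by $J$. Let $N_1\subseteq N$ contain the slots claimed by one member of $J$ and touched by no other member. Let $V$ be the largest blocked set of the \emph{reduced} system, in which $J$ and $N$ are deleted.

We claim that $J\subseteq U^*$ implies $U^*=J\cup V$. No member of $J$ touches a slot outside $N$. So $U^*\setminus J$ is blocked in the reduced system, and $U^*\subseteq J\cup V$. Conversely, a slot claimed by $v\in V$ is touched by $J$ if it lies in $N$, and by another member of $V$ if it does not. So $U^*\cup V$ is blocked, and $V\subseteq U^*$.

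Expose the $\xi_{u,t}$ with $u\in J$, and then those with $t\notin N$. This determines $N_1$ and $V$, and leaves unexposed the variables $\xi_{v,t}$ with $v\in V$ and $t\in N$. By the claim, our event requires that $J\cup V$ fit $f$ and that $V$ touch every slot of $N_1$. Its conditional probability is therefore at most
\[
\prod_{t\in N_1}\left(1-e^{-f(t)+\lambda^+_{J,t}}\right).
\]
The events $t\in N_1$ are independent, and
\[
\Pr[t\in N_1]=\sum_{u\in J}\left(1-e^{-\lambda^-_{u,t}}\right)e^{\lambda^+_{u,t}-\lambda^+_{J,t}}\ge\lambda^-_{J,t}\,e^{-\lambda^+_{J,t}}.
\]
Averaging over $N_1$ gives the bound $\prod_t(1-\lambda^-_{J,t}e^{-f(t)})\le\exp(-\sum_{u\in J}r_u)$.
\end{proof}

\subsection{Profiles and Sketches}

Fix $t_0$, $\mathcal H$, and a large $L$. Implied constants may depend on $\eps$. Set
\[
\Lambda=\ln L,\qquad\eta=\frac1{\lceil20/\eps\rceil},\qquad\kappa=\frac{\Lambda^8}{L}.
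\]
Let $G$ be the least power of two with $G\ge8\Lambda^2/\eta^3$, and let $M=\lfloor L/G^2\rfloor$. For large $L$ we have $\ln^8(k+1)/k\ge\kappa$ whenever $1\le k\le L$.

\begin{lemma}\label{lem:smooth}
Let $F$ be a nonnegative combination of translates of $g$, with total weight at most $L$. Then $F(x+y)+1\le e^{\Lambda^2y}(F(x)+1)$ for all $y\ge0$. In particular,
\[
F(x+1/G)-F(x)\le\frac{2\Lambda^2}{G}\,(F(x)+1).
\]
\end{lemma}

\begin{proof}
For $x\ge1/\Lambda$ we have $g'(x)=g(x)/x^2\le\Lambda^2g(x)$. Since $g'$ is nondecreasing on $(-\infty,1/2]$, for $x<1/\Lambda$ we have $g'(x)\le g'(1/\Lambda)=\Lambda^2/L$. Thus $F'\le\Lambda^2(F+1)$, and we integrate.
\end{proof}

\paragraph{Cells.}
For $i,j\in[G]$, \emph{epoch} $i$ is the interval of slots $(t_0+(i-1)GM,\ t_0+iGM]$. \emph{Cell} $(i,j)$ consists of the slots of epoch $i$ with $a(t)\in[(j-1)/G,j/G)$. Every cell has exactly $M$ slots. We use no other slots.

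\paragraph{Profiles.}
Number the parties woken at time $t_0$ or later as $1,2,\ldots$ in order of wake-up. Draw $\omega_u$ and $\xi_{u,t}$ in advance for all $u\ge1$ and $t>t_0$. These variables are independent of each other and of $\mathcal H$.

The \emph{class} of $u$ is $c_u=\lceil(t_u-t_0)/(GM)\rceil$. Party $u$ makes no grab before epoch $c_u$ and is awake throughout all later epochs. Class $0$ consists of the parties woken at time $t_0$.

A \emph{profile} is a list of sizes for the classes $0,\ldots,G$ with sum at most $(1-\eps)L$. There are at most $(L+1)^{G+1}$ profiles. A profile determines which parties have class at most $G$ and what their classes are. For these parties, and for $t$ in cell $(i,j)$, define
\[
\lambda^+_{u,t}=g\left(\omega_u-\tfrac{j-1}G\right)\ind\{i\ge c_u\},\qquad
\lambda^-_{u,t}=\min\left\{g\left(\omega_u-\tfrac jG\right),\kappa\right\}\ind\{i>c_u\}.
\]
Each profile thus has its own largest blocked set $U^*$. This set is a function of the variables $\omega$ and $\xi$, and does not depend on the adversary.

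\begin{lemma}\label{lem:reduce}
If $\Stall(t_0,L)$ occurs, then for some profile the set $U^*$ contains a party of class $0$.
\end{lemma}

\begin{proof}
Take the profile that actually occurred. For it, every claim is a grab and every grab is a touch. All members of the stopping set $A[t_0+L]$ woke up at time $t_0$ or later, and those of class above $G$ grab no slot in any cell. So its members of class at most $G$ form a blocked set, and one of them has class $0$.
\end{proof}

\paragraph{Sketches.}
A \emph{sketch} is a function $f:[G]^2\to\{0,\eta,2\eta,\ldots,1/\eta\}\cup\{\infty\}$ that is nondecreasing in $i$ and nonincreasing in $j$. We put $f(t)=f(i,j)$ for $t$ in cell $(i,j)$. A sketch is determined by its $\eta^{-2}+1$ sublevel sets, each of which is one of at most $4^G$ staircases. Hence
\begin{equation}\label{eq:count}
\text{the number of (profile, sketch) pairs is }\exp(O(\Lambda^3)).
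\end{equation}

\paragraph{Pressure.}
Given a profile and a sketch $f$, let $r_u$ be as in Lemma~\ref{lem:thinning}, and let
\[
s_u(x)=M\sum_{i>c_u}\sum_{j=1}^G g(x-j/G)\,e^{-f(i,j)}.
\]
Call $u$ \emph{exposed} if $r_u>\Lambda^{7/2}$. Since $M\kappa e^{-1/\eta}=\Omega(\Lambda^4)$, a single cell can expose a party:
\begin{equation}\label{eq:cap}
\text{if $i>c_u$, $f(i,j)<\infty$, and $g(\omega_u-j/G)>\kappa$, then $u$ is exposed.}
\end{equation}
Consequently $r_u=s_u(\omega_u)$ for every unexposed $u$. The \emph{pressure} on $u$ is
\[
w_u=\begin{cases}G\cdot\big(s_u(\omega_u+1/G)-s_u(\omega_u)\big)&\text{if $u$ is not exposed,}\\0&\text{otherwise.}\end{cases}
\]
Lemma~\ref{lem:smooth} gives $0\le w_u\le2\Lambda^2(\Lambda^{7/2}+1)\le\Lambda^6$.

\begin{definition}
A (profile, sketch) pair is \emph{violated} if $U^*$ fits the sketch and, in addition, either $U^*$ contains an exposed party or $\sum_{u\in U^*}w_u\ge(1-5\eta)L$.
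\end{definition}

\subsection{Counting Pressure in Two Ways}

\begin{lemma}[By Parties]\label{lem:parties}
Any fixed pair is violated with probability at most $Le^{-\Lambda^{7/2}}+e^{-\eta^2L/\Lambda^6}$.
\end{lemma}

\begin{proof}
Let $f$ be the sketch. Condition on the priorities and apply Lemma~\ref{lem:thinning} to singletons. This shows that $U^*$ fits $f$ and contains an exposed party with probability at most $Le^{-\Lambda^{7/2}}$.

Now let $\theta=\eta/\Lambda^6$ and $Z=\ind\{U^*\text{ fits }f\}\exp(\theta\sum_{u\in U^*}w_u)$. The exponential equals $\sum_{J\subseteq U^*}\prod_{u\in J}(e^{\theta w_u}-1)$. By Lemma~\ref{lem:thinning} and $\theta w_u\le\eta$,
\begin{equation}\label{eq:mgf}
\E[Z\mid\text{priorities}]\le\prod_u\left(1+(e^{\theta w_u}-1)e^{-r_u}\right)\le\prod_u\left(1+e^\eta\theta\,w_ue^{-r_u}\right).
\end{equation}
Because the pair is fixed, each function $s_u$ is deterministic, and the factor for $u$ depends only on $\omega_u$.

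Let $\alpha=e^{-\eta}$. For $0\le y\le1/G$, Lemma~\ref{lem:smooth} gives $s_u(x)+1\ge\alpha(s_u(x+y)+1)$. Hence
\[
\int_0^1s_u'(x+y)e^{-s_u(x)}\,dx\le e^{1-\alpha}\int_0^1s_u'(x+y)e^{-\alpha s_u(x+y)}\,dx\le\frac{e^{1-\alpha}}\alpha\le e^{2\eta}.
\]
The average of $s_u'(x+y)$ over $y\in[0,1/G]$ is $G(s_u(x+1/G)-s_u(x))$. It follows that
\[
\E[w_ue^{-r_u}]\le\frac{e^{2\eta}}{1-\eps/2}.
\]
There are at most $(1-\eps)L\le(1-\eps/2)^2L$ parties. Also $e^{3\eta}\le1+4\eta$ and $\eps/2\ge10\eta$. Taking expectations in~\eqref{eq:mgf},
\[
\E[Z]\le\exp\left(\theta e^{3\eta}(1-\eps/2)L\right)\le\exp(\theta(1-6\eta)L).
\]
By Markov's inequality, $Z\ge\exp(\theta(1-5\eta)L)$ with probability at most $e^{-\theta\eta L}$.
\end{proof}

\begin{lemma}[By Slots]\label{lem:slots}
If the set $U^*$ of some profile contains a party of class $0$, then that profile and some sketch form a violated pair.
\end{lemma}

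\begin{proof}
For $0\le i,j\le G$ let
\[
\sigma(i,j)=\sum_{u\in U^*:\ c_u\le i}g(\omega_u-j/G).
\]
This is nondecreasing in $i$ and nonincreasing in $j$, and $\sigma(i,G)=0$. Let $\rnd{x}$ be $x$ rounded up to a multiple of $\eta$ if $x\le1/\eta$, and $\infty$ otherwise. Then $f(i,j)=\rnd{\sigma(i,j-1)}$ is a sketch, and $U^*$ fits it. We may assume that no member of $U^*$ is exposed, and must show that the total pressure is large.

A member $u$ of class $0$ has $g(\omega_u-1/G)\ge g(\eps/4)>\kappa$. By~\eqref{eq:cap}, $f(1,1)=\infty$. Therefore
\begin{equation}\label{eq:bottom}
\sigma(i,0)>1/\eta\qquad\text{for all }i\ge1.
\end{equation}
Put $\Delta(i,j)=\sigma(i-1,j-1)-\sigma(i-1,j)\ge0$. Exchanging the order of summation gives
\begin{equation}\label{eq:exchange}
\sum_{u\in U^*}w_u=GM\sum_{i,j\in[G]}\Delta(i,j)\,e^{-f(i,j)}.
\end{equation}

We compare this with a telescoping sum. Let $\phi(x)=\exp(-\min\{x,1/\eta\})$ and
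\[
d(i,j)=\phi(\sigma(i-1,j))-\phi(\sigma(i-1,j-1))\ge0.
\]
By~\eqref{eq:bottom}, $\sum_jd(i,j)=1-e^{-1/\eta}\ge1-\eta$ for every $i\ge2$. So $\sum_{i,j}d(i,j)\ge(1-2\eta)G$. Moreover,
\begin{equation}\label{eq:d}
d(i,j)\le\Delta(i,j)\,e^{-\sigma(i-1,j)}\le2\Lambda^2/G,
\end{equation}
where the second inequality uses Lemma~\ref{lem:smooth} and $(x+1)e^{-x}\le1$.

Call cell $(i,j)$ \emph{rough} if $\rnd{\sigma(i-1,j)}\ne\rnd{\sigma(i,j-1)}$. Along a diagonal on which $i+j$ is constant, $\rnd{\sigma}$ is monotone and changes value at most $\eta^{-2}+1\le2\eta^{-2}$ times. So there are at most $4G/\eta^2$ rough cells. By~\eqref{eq:d}, they contribute at most $8\Lambda^2/\eta^2\le\eta G$ to $\sum d(i,j)$.

If a cell is not rough and $d(i,j)>0$, then $\sigma(i-1,j)<1/\eta$ and so $f(i,j)\le\sigma(i-1,j)+\eta$. By~\eqref{eq:d}, $\Delta(i,j)e^{-f(i,j)}\ge e^{-\eta}d(i,j)$. Substituting in~\eqref{eq:exchange} and using $G^2M\ge L-G^2$,
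\[
\sum_{u\in U^*}w_u\ge e^{-\eta}(1-3\eta)\,G^2M\ge(1-5\eta)L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
By Lemmas~\ref{lem:reduce} and~\ref{lem:slots}, $\Stall(t_0,L)$ implies that some pair is violated. By~\eqref{eq:count} and Lemma~\ref{lem:parties}, this has probability at most
\[
e^{O(\Lambda^3)}\left(Le^{-\Lambda^{7/2}}+e^{-\eta^2L/\Lambda^6}\right)\le e^{-\Lambda^3}.\qedhere
\]
\end{proof}

\subsection{Latency and Throughput}

Choose an integer $L_\eps$ such that every $L\ge L_\eps$ satisfies Theorem~\ref{thm:stall} and $L\sum_{L'\ge L}e^{-\ln^3L'}\le e^{-\ln^2L}$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Suppose a party $u$ is still active at time $T=t_u+L$. Let $t_0$ be the earliest wake-up time in $A[T]$, and let $L'=T-t_0\ge L$. Since $n\le(1-\eps)L'$, the event $\Stall(t_0,L')$ occurs. There are at most $n\le L$ distinct wake-up times. Apply Theorem~\ref{thm:stall} at each of them and sum over $L'\ge L$ to obtain Part~1. Summing this tail bound gives Part~2.

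For Part~3, let $L_0=\max\{L_\eps,\lceil n/(1-\eps)\rceil\}$. In its first $L_0$ slots a party makes at most $\sum_{k\le L_0}\ln^8(k+1)/k=O(\log^9L_0)$ grabs in expectation. By Part~1 it remains active for $O(1)$ further slots in expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbounded}]
\emph{Part 1.} Let $n_T$ be the number of parties woken by time $T$. Given $t\le T$ with $A[t]\ne\emptyset$, let $t_0$ be the earliest wake-up time in $A[t]$, and let $L=t-t_0$. There are three cases.
\begin{itemize}
\item $L<L_\eps$. This accounts for at most $L_\eps n_T$ times $t$.
\item $L\ge L_\eps$ and $\Stall(t_0,L)$ occurs. By Theorem~\ref{thm:stall}, this accounts for at most $\E[n_T]$ times in expectation.
\item $L\ge L_\eps$ and $[t_0,t]$ contains more than $(1-\eps)L$ wake-ups. Select the last such $t$ with its interval, then the last such time before that interval, and so on. The selected intervals are disjoint and cover all such times. Together they have at most $2n_T/(1-\eps)$ points.
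\end{itemize}

\emph{Part 2.} For $L'\ge L$, any interval $[t_0,t_0+L']$ contains at most $\rho(L'+1)+b\le(1-\eps)L'$ wake-ups. So if a party woken by time $t$ is active at time $t+L$, then $\Stall(t+L-L',L')$ occurs for some $L'\ge L$. This has probability at most $e^{-\ln^2L}$. It follows that at any fixed time the age $k$ of the oldest active party has expectation $O_{\eps,\rho}(b+1)$. At most $\rho(k+1)+b$ parties are then active.
\end{proof}

\section{A Lower Bound in the \LC{} Model}\label{sect:local}

We prove Theorem~\ref{thm:local}. Let
\[
T(n)=\left\lfloor\frac{10^{-7}\,n\ln n}{(\ln\ln n)^2}\right\rfloor,
\]
and suppose for contradiction that $L_{\mathcal D}(n,1/2)\le T(n)$ for all large $n$. Let $X$ be a random schedule of $\mathcal D$. Let $k_0$ be the first local time for which $\pi=\Pr[k_0\in X]$ is positive. No slot before $k_0$ is ever grabbed. Throughout, $n$ is large in terms of $\mathcal D$.

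To wake parties \emph{at rate $\rho$} on an interval means to wake an independent Poisson($\rho$) number at each of its times. Such an adversary is oblivious once its random choices are fixed.

\subsection{The Shape of a Fast Protocol}

Call a set of positive integers \emph{spread} if each element is at least three times the previous one. Let $k=\lfloor\ln n/(40\ln\ln n)\rfloor$. The next lemma adapts arguments of~\cite{DKS22,CCD+26}.

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item With probability at least $1/7$, $X\cap[1,\sqrt n]$ contains a spread set of size $k$.
\item $\E\,|X\cap[1,T(n)]|\le\ln^3n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Part 1.} Let $x\in[n^{1/4},\sqrt n]$ be an integer, and wake $4x$ parties at time $0$. In expectation at least $2x$ succeed by time $T(4x)\le x\ln n$. At most $x$ of them succeed through slots in $[1,x]$. So $X$ meets $(x,x\ln n]$ with probability at least $1/4$.

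Take $x_i=\lceil n^{1/4}\rceil\lceil3\ln n\rceil^i$. At least $\ln n/(5\ln\ln n)$ of the intervals $(x_i,x_i\ln n]$ lie in $[1,\sqrt n]$. The fraction of these that $X$ meets has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. Taking one point of $X$ from each interval met gives a spread set.

\emph{Part 2.} Suppose not, and let $N=\lceil n\ln^4n\rceil$. Wake one party at time $0$. Wake others at rate $1/\ln N$ on $[0,T(N)]$, and at an additional rate $\ln^2n$ on $[0,T(n)]$. The expected number of parties is $o(N)$.

The number of other parties grabbing a slot $t$ is Poisson. Its mean is at least $\pi\ln^2n$ if $k_0\le t\le T(n)$, and at least $\ln^3n/\ln N$ if $T(n)<t\le T(N)$. So with probability $1-o(1)$ there are at most $N$ parties and each of these slots has two or more grabbers. Then nobody succeeds by time $T(N)$, contradicting $L_{\mathcal D}(N,1/2)\le T(N)$.
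\end{proof}

\begin{lemma}\label{lem:sumset}
Let $Y$ be a spread set of size $k$, with $k$ large. Every $S\subset\mathbb Z$ with $|S|\le k^9$ satisfies $|S-Y|\ge k|S|/40$.
\end{lemma}

\begin{proof}
Suppose not. Form the bipartite graph on $S$ and $S-Y$ with an edge labeled $y$ from $s$ to $s-y$, for each $s\in S$ and $y\in Y$. Repeatedly delete vertices of $S$ of degree below $k/2$ and vertices of $S-Y$ of degree below $20$. This removes fewer than $k|S|$ edges, so a nonempty subgraph remains.

Start at a fixed vertex of $S$ in this subgraph and walk $20$ steps without repeating a label. Each of the ten steps leaving $S$ has at least $k/2-20$ choices. Each step back has at least one, and we take the smallest. Since $Y$ is spread, its linear combinations with coefficients in $\{0,\pm1\}$ are distinct. So the endpoint determines the set of ten outgoing labels. Hence $|S|\ge(k/2-20)^{10}/10!>k^9$, a contradiction.
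\end{proof}

\subsection{The Adversary and Its Analysis}

Let $T=T(n)$. Wake a party $u^*$ at time $0$. Wake \emph{jammers} at rate $\rho=n/(4T)$ on $[0,T]$, and at an additional rate $\ln^2n$ on $[0,\sqrt n]$. With probability $1-o(1)$ there are at most $n$ parties in all.

Delete every jammer with $|X\cap[1,T]|>\ln^4n$. By Lemma~\ref{lem:basic} this can only help $u^*$. By Lemma~\ref{lem:shape}, a given jammer is deleted with probability at most $1/\ln n$. From now on ``jammer'' means a remaining one. The \emph{type} of a jammer is its wake-up time together with $X\cap[1,T]$. The numbers of jammers of the different types are independent Poisson variables.

\begin{lemma}\label{lem:mean}
If $S\subseteq[k_0,T]$ and $|S|\le\ln^8n$, then the expected number of jammers that grab a slot of $S$ is at least $50|S|\ln\ln n$.
\end{lemma}

\begin{proof}
If at least half of $S$ lies in $[k_0,\sqrt n]$, then grabs at local time $k_0$ already contribute $(\pi/4)|S|\ln^2n$. Otherwise $S'=S\cap(\sqrt n,T]$ contains at least half of $S$. With probability at least $1/8$, a schedule escapes deletion and contains a spread set $Y\subseteq[1,\sqrt n]$ of size $k$. A jammer with this schedule grabs a slot of $S'$ whenever it wakes up in $S'-Y\subseteq[0,T]$. By Lemma~\ref{lem:sumset}, the expectation is at least $\rho k|S|/640\ge50|S|\ln\ln n$.
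\end{proof}

Two slots are \emph{adjacent} if some jammer grabs both. A set $S\subseteq[k_0,T]$ is \emph{thin} if it is connected under adjacency and at most $|S|$ jammers grab a slot of $S$.

\begin{lemma}\label{lem:thin}
For $t\in[k_0,T]$ and $1\le w\le\ln^8n$, slot $t$ lies in a thin set of size $w$ with probability at most $(\ln n)^{-10w}$.
\end{lemma}

\begin{proof}
Such a set can be listed as $t_1=t,t_2,\ldots,t_w$, with each later slot adjacent to an earlier one. We explore it by revealing, at step $i$, the counts of all types that grab $t_i$ and none of $t_1,\ldots,t_{i-1}$. Slot $t_{i+1}$ can be described by the rank of a revealed jammer and the rank of one of its grabs. So there are at most $(w\ln^4n)^w\le(\ln n)^{12w}$ descriptions.

Fix a description and follow it, halting if it fails to name a new slot in $[k_0,T]$. Given the past, the number $N_i$ of jammers found at step $i$ is Poisson with a known mean $m_i$. Thus $\prod_i2^{-N_i}e^{m_i/2}$ is a martingale with mean $1$. If the exploration produces a thin set of size $w$, then $\sum N_i\le w$, and $\sum m_i\ge50w\ln\ln n$ by Lemma~\ref{lem:mean}. By Markov's inequality this has probability at most $(2/\ln^{25}n)^w$. A union bound over descriptions finishes the proof.
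\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Run the system on the jammers alone. Call $t\in[k_0,T]$ \emph{cleared} if all its grabbers succeed by time $T$. Let $\tau(v)$ be the slot through which jammer $v$ succeeds. For a cleared slot $t$ define
\[
S(t)=\{t\}\cup\bigcup\{S(\tau(v)):v\text{ grabs }t,\ \tau(v)\ne t\}.
\]
The recursion terminates because the other grabbers of $\tau(v)$ succeed before $v$. The set $S(t)$ is connected. Every jammer $v$ that grabs a slot of $S(t)$ has $\tau(v)\in S(t)$, and $\tau$ is injective. Hence $S(t)$ is thin.

The number of jammers grabbing a slot is Poisson with mean at most $2\ln^5n$. So with probability $1-n^{-\omega(1)}$, no slot in $[k_0,T]$ has more than $\ln^6n$ grabbers. On this event we use the intermediate-size argument of Aizenman and Lebowitz~\cite{AL88}. If $|S(t)|>\ln n$, descend the recursion to a set of size above $\ln n$ whose children all have size at most $\ln n$. That set is thin and has size at most $1+\ln^7n$. By Lemma~\ref{lem:thin},
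\[
\Pr[t\text{ is cleared}]\le\sum_{w\ge1}(\ln n)^{-10w}+T\sum_{w>\ln n}(\ln n)^{-10w}+n^{-\omega(1)}\le(\ln n)^{-9}.
\]

By Lemma~\ref{lem:basic}(3), $u^*$ can succeed by time $T$ only through a cleared slot. Its schedule is independent of the jammers, so by Lemma~\ref{lem:shape}(2) it succeeds with probability at most $(\ln n)^{-6}$. Therefore some fixed choice of at most $n$ wake-up times gives $u^*$ success probability below $1/2$. This contradicts $L_{\mathcal D}(n,1/2)\le T$.
\end{proof}

\section{A Lower Bound for Memoryless \GC{} Protocols}\label{sect:memoryless}

We prove Theorem~\ref{thm:memoryless}. A memoryless protocol is given by the probabilities $p(v,t)$ that a party woken at time $v$ grabs slot $t$, with $p(v,t)=0$ for $t\le v$. For a nonnegative weight function $\mu$ on wake-up times, write $|\mu|=\sum_v\mu(v)$ and $\sigma_t(\mu)=\sum_v\mu(v)p(v,t)$.

\subsection{A Criterion for Jamming}

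\begin{lemma}\label{lem:jam}
Let $\mu$ be supported on a finite set $V\subseteq[0,T]$, and suppose that
\[
\sum_{t\le T}p(v,t)\,e^{-\sigma_t(\mu)}\le\frac1{50}\qquad\text{for all }v\in V.
\]
Wake a batch of $n_v=\lceil2\mu(v)\rceil$ parties at each $v\in V$. With probability at least $1-\sum_ve^{-n_v/100}$, at most a tenth of each batch succeeds by time $T$.
\end{lemma}

\begin{proof}
We consider only slots $t\le T$. Call a set of parties \emph{large} if it contains at least $\mu(v)$ members of each batch $v$. Start with the set $U$ of all parties. As long as some member is the only member of $U$ to grab some slot, and removing it leaves $U$ large, remove the first such member.

Let $R_v$ count the slots that at some point have exactly one grabber in $U$, this grabber being in batch $v$. If $R_v\le n_v/10$ for all $v$, then largeness never prevents a removal. The final $U$ is then a stopping set containing at least nine tenths of each batch. It remains to bound $R_v$ for a fixed $v$.

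A \emph{chain} is a sequence of large sets, each obtained from the previous one by removing one party. Slot $t$ \emph{scores} on a chain if some set of the chain contains exactly one grabber of $t$, and that grabber is in batch $v$. Scoring requires that a member of batch $v$ grab $t$ while no other member of the last set does. So for every fixed chain,
\begin{equation}\label{eq:score}
\Pr[t\text{ scores}]\le n_v\,p(v,t)\,e^{1-\sigma_t(\mu)}.
\end{equation}

Call a slot \emph{hidden} while it has at least two grabbers in $U$. During the process, reveal the grabbers of a slot only when it is no longer hidden. The next removal is determined by what has been revealed. Because the protocol is memoryless, the hidden slots remain independent, each conditioned only on having at least two grabbers in $U$. Let $h_t(U)$ be the maximum, over fixed chains starting at $U$, of the probability that $t$ scores under this conditioning.

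Let $R'$ be the number of slots counted in $R_v$ so far. We claim that
\[
2^{R'}\prod_{t\text{ hidden}}(1+h_t(U))
\]
is a supermartingale. When $U$ shrinks to $U'$, the factors of the hidden slots change independently. The factor of $t$ becomes $2$ if $t$ scores now, $1+h_t(U')$ if $t$ stays hidden, and $1$ otherwise. Its expectation is $1$ plus the probability of scoring on the best chain that begins with $U,U'$. This is at most $1+h_t(U)$, which proves the claim.

The same computation for the initial revelation, together with~\eqref{eq:score}, gives
\[
\E[2^{R_v}]\le\prod_{t\le T}\left(1+n_v\,p(v,t)\,e^{1-\sigma_t(\mu)}\right)\le\exp(e\,n_v/50).
\]
Hence $\Pr[R_v>n_v/10]\le\exp(e\,n_v/50)\,2^{-n_v/10}\le e^{-n_v/100}$.
\end{proof}

\subsection{Zooming In on Time Scales}

Let $H$ be a large power of two, and set
\[
\eta=\frac1{1000H^2},\qquad R=\frac2{\eta^2},\qquad m=R^{H+1}.
\]
We work in the time interval $[0,2^{2m})$. The \emph{level} of a pair $(v,t)$ is the least $\ell$ such that $v$ and $t$ lie in a common dyadic interval of length $2^\ell$.

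We run a random construction for $H$ stages. Each stage has a range of levels $(i,j]$. Its \emph{windows} are the dyadic intervals of length $2^j$, and its \emph{blocks} are those of length $H2^i$. Each block contains at most one \emph{marked} time, which has weight $2^i$. Let $\tilde p(v,t)$ equal $p(v,t)$ if the level of $(v,t)$ is in $(i,j]$, and $0$ otherwise.

The \emph{load} of slot $t$ is $2^i\sum_{v\text{ marked}}\tilde p(v,t)$. The slot is \emph{light} if its load is at most $\eta$, \emph{heavy} if its load exceeds $1/\eta$, and \emph{moderate} otherwise. A stage has two steps.

\begin{description}
\item[Zoom.] The first stage has range $(m,2m]$ and marks the first time of every block. A later stage splits the previous range into $R$ equal parts and picks one uniformly. Each new block then picks one of the old blocks inside it uniformly, and keeps the mark of that block if there is one.

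\item[Prune.] While some marked $v$ has $\sum_{t\text{ light}}\tilde p(v,t)>1/100$, unmark it and update the loads.
\end{description}

We always have $m\le i<j\le2m$ and $j-i\ge R$, so each half of a window is a union of blocks.

\begin{lemma}\label{lem:window}
For some outcome of the construction, at the end of some stage, there is a window $W$ that has a mark in its first half and contains at most $4|W|/H$ moderate slots.
\end{lemma}

\begin{proof}
\emph{Most blocks keep a mark.} Pruning a mark of weight $2^i$ lowers the total load of the currently light slots by more than $2^i/100$. During one pruning step, a slot loses load at most $\eta$ while it is light. So the step removes weight at most $100\eta\,2^{2m}$, and all $H$ steps together remove at most $2^{2m}/(10H)$.

Zooming preserves the total weight in expectation, and the total is $2^{2m}/H$ when every block is marked. Hence at the end of any stage the expected fraction of unmarked blocks is at most $1/10$. The expected fraction of windows with no mark in the first half is then at most $1/5$.

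\emph{A slot is rarely moderate.} Given the new range, zooming preserves the expected weight of each time. Each level of the old range lies in the new range with probability $1/R$, and pruning only lowers loads. So from the end of one stage to the end of the next, the load of any slot drops by a factor of at least $R$ in conditional expectation.

Once a slot is moderate, it is moderate $d$ stages later with probability at most $\eta^{-2}R^{-d}$. These probabilities sum to at most $1$ over $d\ge1$. So each slot is moderate at the end of at most two stages in expectation.

Some stage therefore has expected moderate fraction at most $2/H$. At that stage, the expected fraction of windows with more than $4|W|/H$ moderate slots is at most $1/2$. Since $1/5+1/2<1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memoryless}]
Take the stage and window $W$ of Lemma~\ref{lem:window}, and let $T$ be the last slot of $W$. Let $V$ be the set of marks in $W$, and let $\mu_0$ give each of them weight $2^i$. Then $|\mu_0|\le|W|/H$. For $t\in W$, the contention $\sigma_t(\mu_0)$ is at least the load of $t$.

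Call $t\in W$ \emph{near} if $(v,t)$ has level at most $i$ for some $v\in V$. At most $|W|/H$ slots are near. Let $Q$ be the set of slots of $W$ that are near, moderate, or heavy. On $W\setminus Q$ all slots are light and $p(v,t)=\tilde p(v,t)$ for $v\in V$. So pruning guarantees
\begin{equation}\label{eq:outside}
\sum_{t\in W\setminus Q}p(v,t)\le\frac1{100}\qquad\text{for all }v\in V.
\end{equation}

To handle $Q$, choose $\nu\ge0$, supported on $V$, that minimizes
\[
\Phi(\nu)=\sum_{t\in Q}e^{-\sigma_t(\mu_0+\nu)}+\frac{|\nu|}{100},
\]
and let $\mu=\mu_0+\nu$. All partial derivatives are nonnegative at the minimum, which means that
\begin{equation}\label{eq:inside}
\sum_{t\in Q}p(v,t)\,e^{-\sigma_t(\mu)}\le\frac1{100}\qquad\text{for all }v\in V.
\end{equation}
The added weight is small, because
\[
\frac{|\nu|}{100}\le\Phi(0)\le\frac{|W|}H+\frac{4|W|}H+|W|e^{-1/\eta}=O(|W|/H).
\]

By~\eqref{eq:outside} and~\eqref{eq:inside}, Lemma~\ref{lem:jam} applies to $\mu$. It wakes $n\le3|\mu|=O(|W|/H)$ parties. There are at most $2^m$ batches, each of size at least $2^m$, so its failure probability is $o(1)$ as $H\to\infty$. By symmetry within a batch, a party woken in the first half of $W$ succeeds by time $T$ with probability at most $1/10+o(1)$. Hence
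\[
L_{\mathcal D}(n,1/2)\ge|W|/2=\Omega(nH).
\]
Finally, $2^m\le n\le2^{2m}$ gives $\log\log n=\Theta(H\log H)$, so $H=\Theta(\log\log n/\log\log\log n)$. Letting $H$ grow yields infinitely many such $n$.
\end{proof}

\section{Conclusion and Open Problems}\label{sect:conclusion}

When the receiver performs ideal cancellation, parties that never listen to the channel can reach latency $(1+\eps)n$ and sustain any arrival rate below $1-\eps$. They need no estimate of their number and tolerate adaptive wake-ups. They do need a global clock and memory, since the latency is superlinear without either one.

Our protocol depends on $\eps$, and the constant $L_\eps$ produced by the proof is very large. Is there a single protocol with latency $(1+o(1))n$ with high probability, and how small can the lower-order term be? We have not tried to optimize the $O(\log^9n)$ grabs per party. It would also be useful to know the optimal latency when the receiver can use only collisions of limited size. Finally, a factor $\log\log n$ separates Theorem~\ref{thm:local} from the expected latency achieved in~\cite{CCD+26}, and we do not know whether cancellation can save that factor in \LC.

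\end{document}
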